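# On the Integrality Gap of Knapsack Median on Sparse Instances

Claude

*Autonomous unpublished manuscript*

**Abstract** Byrka, Pensyl, Rybicki, Spoerhase, Srinivasan and Trinh reduced knapsack median to $(\delta,\epsilon)$-sparse instances, on which their LP has integrality gap at most $(4+12/\delta)/(1-3\epsilon)$ for $\epsilon<1/3$. We study how far this bound can be improved. The gap is always at least $1+2/\delta$, even after adding every valid inequality of the knapsack polytope. Hence their reduction, followed by any rounding measured against their LP, cannot give a guarantee below $2+\sqrt5$. For $\delta\le1/20$ and $\epsilon\to0$, a new rounding algorithm matches our lower bound on the gap to within an additive 1. We also prove that the gap is finite exactly when $\epsilon<1/2$, and that it is then asymptotic to $\frac1\delta\max\{\frac2{1-\epsilon},\frac1{1-2\epsilon}\}$ as $\delta\to0$. Finally, answering a question of theirs, we show that facility-centric sparsification gives a bounded gap once radius constraints are added, although it leaves the gap of the natural LP unbounded.

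## 1 Introduction

In KNAPSACK MEDIAN (KM), clients $\mathcal C$ and facilities $\mathcal F$ lie in a metric space, and facility $i$ has weight $w_i\ge0$. We must open facilities of total weight at most $B$, minimizing the sum of the distances from the clients to their nearest open facilities. Unit weights give $k$-MEDIAN.

The natural LP for KM has unbounded integrality gap, even with knapsack cover inequalities [6]. Kumar [8] nevertheless obtained a constant approximation, which was improved by Charikar and Li [3] and by Swamy [11]. Byrka et al. [1] reached 17.46 by removing dense balls of clients and then limiting how far each remaining client may be assigned. Theirs was the first LP for KM with bounded gap. Krishnaswamy, Li and Sandeep [7] also constrained the cost served by each facility and obtained $7.081+\epsilon$, which Gupta, Moseley and Zhou [5] lowered to $6.387+\epsilon$. For $k$-MEDIAN, a recent preprint gives the optimal factor $1+2/e+\epsilon$ [10].

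Could better rounding bring the LP of [1] close to that factor? We are not aware of an earlier lower bound specific to this LP, and we show that the answer is no. Its gap is at least $1+2/\delta>3$, where $\delta<1$ is the relative radius of the removed balls. Removing the balls costs a factor $\frac{1+\delta}{1-\delta}$ in the analysis, and one of these two quantities is always at least $2+\sqrt5\approx4.236$. A second construction shows how the gap depends on the density threshold $\epsilon$. In particular, it is infinite for $\epsilon\ge1/2$.

We then prove that these examples are close to the worst possible when $\delta\le1/20$. The term $12/\delta$ in [1] is the price of closing one last facility, and it contains a factor 3 from rerouting and a factor 4 from filtering. We replace the 3 by 1, by reserving facilities for the clusters that are expensive to reroute. We replace the 4 by 2, by observing that the clients of such a cluster share most of their fractional assignment.

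Our upper bounds serve to locate the gap, and they do not improve the best approximation ratio for KM. The same rounding does answer the question in [1] of whether the facility-centric sparsification of Li and Svensson [9] can be used to bound the gap.

### 1.1 Preliminaries

Clients have unit demand, and distinct points may be at distance zero. We write $c(j,S)=\min_{i\in S}c_{ij}$, and $\mathrm{OPT}$ for the optimal integral cost. The natural LP is

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_i x_{ij}=1\ \ \forall j,\quad 0\le x_{ij}\le y_i\le1\ \ \forall i,j,\quad \sum_i w_iy_i\le B\Big\}.$$

Fix $0<\delta,\epsilon<1$. For a client $j$ and $r\ge0$, let

$$\varphi_j(r)=\sum_{k\in\mathcal C:\ c_{jk}\le\delta r}(r-c_{jk}).$$

This is nondecreasing in both $r$ and $\delta$.

**Definition 1 ([1])** An instance is *$(\delta,\epsilon)$-sparse* if it has an optimal solution $S^*$ with $\varphi_j(c(j,S^*))\le\epsilon\,\mathrm{OPT}$ for every client $j$. A pair $(i,j)$ is *admissible* if $\varphi_j(c_{ij})\le\epsilon\,\mathrm{OPT}$. The *sparse LP* is the natural LP with $x_{ij}=0$ for all inadmissible pairs.

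Admissibility is the radius constraint $c_{ij}\le U_j$ of [1], with OPT guessed exactly. An overestimate only weakens the LP. Facilities opened during preprocessing can be modeled by paying for them from $B$ and setting their weights to zero.

Let $\Gamma(\delta,\epsilon)$ be the supremum of OPT divided by the value of the sparse LP, over all $(\delta,\epsilon)$-sparse instances with $\mathrm{OPT}>0$. Decreasing $\delta$ or increasing $\epsilon$ admits more instances and more pairs, so it cannot decrease $\Gamma$.

## 2 Lower bounds on sparse instances

**High-level ideas:** In both examples, the LP closes a tiny fraction of some heavy facilities and spends the savings on many light ones. An integral solution must give up either a whole heavy facility or all the light ones. We make the second option slightly cheaper. Its cost is spread over many isolated clients, so the instance is sparse.

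All distances are shortest-path distances. The parameter $N$ tends to infinity while the lengths stay fixed. A *satellite* is a point holding one client and one facility of weight $1/N^2$.

### 2.1 One cluster

The first example contains a covering gadget in the style of Guha and Khuller [4].

**Lemma 1** *For all $0<\delta,\epsilon<1$, we have $\Gamma(\delta,\epsilon)\ge1+2/\delta$.*

*Proof* Fix $U\ge2$. Let $N=2q-1$ and $B=4q-1$. The instance has three parts.

- A hub facility $o$ of weight $B$ is joined by unit edges to $N$ core clients, indexed by $\mathbb Z_N$.
- For each $t\in\mathbb Z_N$, a backup facility of weight $2q$ is joined by edges of length $U$ to the core clients $t+1,\dots,t+q$.
- There are $M=\lfloor(NU-2)/(U+1)\rfloor<N$ satellites, each joined to $o$ by an edge of length $U+1$.

A solution containing $o$ contains nothing else, and it costs $N+M(U+1)\le N(U+1)-2$. Any other solution contains at most one backup. Its $q$ neighbors pay at least $U$, and the other core clients pay at least $U+2$. The cost is therefore at least

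$$qU+(q-1)(U+2)=N(U+1)-1.$$

So $\{o\}$ is the unique optimum, and $\mathrm{OPT}=N(U+1)-O(1)$.

Fractionally, open $o$ to extent $1-1/N$, each backup to extent $1/(qN)$, and each satellite fully. Since $B=2N+1$, the weight is

$$B-\frac{2N+1}{N}+2+\frac M{N^2}<B.$$

Assign each core client to $o$ and its $q$ adjacent backups, and each satellite client to its own facility. The cost is $N-1+U$, so the ratio tends to $U+1$.

Now suppose $U<2/\delta$. A core client is at distance at least $2>\delta U$ from all other clients, so it has $\varphi_j(U)=U$. A satellite client has $\varphi_j(U+1)=U+1$. For large $N$, both values are below $\epsilon\,\mathrm{OPT}$. Thus the instance is sparse, and the fractional solution uses only admissible pairs. Letting $U\to2/\delta$ proves the lemma. □

### 2.2 Two clusters

**Lemma 2** *If $\epsilon\ge1/2$, then $\Gamma(\delta,\epsilon)=\infty$. Otherwise,*

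$$\Gamma(\delta,\epsilon)\ge\frac1\delta\max\Big\{\frac2{1-\epsilon},\frac1{1-2\epsilon}\Big\}.$$

*Proof* For $t=1,2$, fix $\theta_t\in[0,1]$ and $U_t>0$, with $U_t>1$ whenever $\theta_t<1$. Put $D=U_1+U_2$ and $B=4$.

Cluster $t$ has a hub $o_t$ of weight 2 and $N$ clients. Of these, $\lfloor\theta_tN\rfloor$ *inner* clients lie at the hub, and the remaining *outer* clients are joined to it by unit edges. A facility $f$ of weight 3 is joined to every client of cluster $t$ by an edge of length $U_t$. Let $N'$ be the total number of outer clients. Join $M=\lfloor(ND-N'-1)/D\rfloor<N$ satellites to $o_1$ by edges of length $D$.

The solution $\{o_1,o_2\}$ exhausts the budget and costs $N'+MD\le ND-1$. Every other solution contains at most one of $o_1,o_2,f$. Pair the clients of cluster 1 with those of cluster 2. In each pair, either a client uses a satellite or both clients use the same facility, so the pair pays at least $D$. Hence $\{o_1,o_2\}$ is the unique optimum, and $\mathrm{OPT}=ND-O(1)$.

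Fractionally, open each hub to extent $1-1/N$, open $f$ to extent $1/N$, and open all satellites. The weight is $4-1/N+M/N^2<4$. Assign each cluster client to its hub and to $f$, and each satellite client to its own facility. This costs at most $N'+D$, and

$$\frac{\mathrm{OPT}}{N'+D}\longrightarrow\frac{D}{2-\theta_1-\theta_2}.$$

A satellite client has $\varphi_j(D)=D$. So sparsity and admissibility both hold for large $N$, provided that $\varphi_j(U_t)\le\epsilon\,\mathrm{OPT}$ for the clients $j$ of cluster $t$. Only clients of the same cluster contribute to this sum. We use two settings.

- Take $\theta_1=\theta_2=\theta<\min\{1,2\epsilon\}$ and $1<U_1=U_2=U<1/\delta$. An outer client has $\varphi_j(U)=U$. An inner client has $\varphi_j(U)\le\theta NU$, and $\theta U<\epsilon D$. So the condition holds for large $N$. The limiting ratio is $U/(1-\theta)$, and we let $U\to1/\delta$ and $\theta\to\min\{1,2\epsilon\}$.
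- Take $\theta_1=0$, $\theta_2=1$, $1<U_1<2/\delta$ and $U_2<\epsilon U_1/(1-\epsilon)$. In cluster 1 we have $\varphi_j(U_1)=U_1$. In cluster 2 we have $\varphi_j(U_2)=NU_2$, and $U_2<\epsilon D$. The limiting ratio is $D$, which can approach $2/(\delta(1-\epsilon))$. □

### 2.3 Adding knapsack inequalities

Let $\mathcal K$ be the convex hull of the incidence vectors of the facility sets of weight at most $B$.

**Theorem 1** *The bounds of Lemmas 1 and 2 hold even if the constraint $y\in\mathcal K$ is added to the sparse LP.*

*Proof* Take either example, scale the weights and budget to integers, and let $P=\max\{B,w(\mathcal F)\}$. Add $P$ new points, each holding one client and two facilities of weight 1, and raise the budget to $B+P$. Put each new point at distance $\Delta$ from all other points, where $\Delta$ exceeds both OPT and the old diameter.

Any solution of cost less than $\Delta$ opens a facility at every new point. So OPT is unchanged, the instance stays sparse, and admissible pairs stay admissible. Extend the fractional solution by opening each new facility to extent $1/2$, at no extra cost.

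It remains to check that the extended vector lies in $\mathcal K$. Sample a set $A$ of old facilities with marginals $y$. Add a uniformly random set of $P+B-w(A)$ new facilities; this number lies between 0 and $2P$. The result has weight $B+P$. Since $\mathrm E[w(A)]\le B$, each new facility appears with probability at least $1/2$. The claim follows because $\mathcal K$ is downward closed. □

Theorem 1 of [1] turns a factor $\alpha$ on sparse instances into the guarantee $\max\{\frac{1+\delta}{1-\delta},\alpha\}$. If $\alpha$ is measured against the sparse LP on all sparse instances, then $\alpha\ge\Gamma(\delta,\epsilon)$.

**Corollary 1** *For all $0<\delta,\epsilon<1$, we have $\max\{\frac{1+\delta}{1-\delta},\Gamma(\delta,\epsilon)\}\ge2+\sqrt5$.*

*Proof* The function $\frac{1+\delta}{1-\delta}$ increases and $1+2/\delta$ decreases. Both equal $2+\sqrt5$ at $\delta=(\sqrt5-1)/2$. □

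## 3 A nearly matching rounding algorithm for small $\delta$

**High-level ideas:** We use filtering [2] and the greedy pairing of bundles from [3]. As in [6,7], one knapsack constraint leaves an almost integral solution, and rounding it harms only one cluster. The new step arranges that, if this cluster is expensive to reroute, then it either keeps a facility of its own support or shares a support facility with a cluster that is at least as large.

Let $(x,y)$ be feasible for the natural LP, and put

$$C_j=\sum_i c_{ij}x_{ij},\qquad Z=\sum_jC_j,\qquad F_j=\{i:x_{ij}>0\},\qquad R_j=\max_{i\in F_j}c_{ij}.$$

We assume that each client is assigned to its nearest unit of $y$-mass. This reassignment increases neither $C_j$ nor $R_j$, so it preserves radius constraints. Now $R_j$ is the least radius of a ball around $j$ with $y$-mass at least 1, and $x_{ij}=y_i$ whenever $c_{ij}<R_j$.

### 3.1 Filtering phase

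Scan the clients in nondecreasing order of $C_k$. Client $k$ joins an existing center within distance $10C_k$ if there is one, and otherwise becomes a center. Let $M_v$ be the cluster of center $v$, including $v$. For $k\in M_v$, write $d_k=c_{kv}$, so that $d_k\le10C_k$ and $C_v\le C_k$. Put

$$n_v=|M_v|,\qquad Z_v=\sum_{k\in M_v}C_k,\qquad D_v=\sum_{k\in M_v}d_k.$$

Distinct centers satisfy $c_{uv}>10\max\{C_u,C_v\}$. Let $\gamma_v$ be the distance from $v$ to the nearest other center, or $\infty$ if there is none. Partition $\mathcal F$ into cells $V_v$ by giving each facility to a nearest center.

**Lemma 3** *For every center $v$:*

1. *If $i\in V_u$ and $u\ne v$, then $\gamma_u,\gamma_v\le2c_{iv}$.*
2. $\sum_{i\notin V_v}x_{iv}\le2C_v/\gamma_v\le1/5$.
3. $R_v\le1.2\gamma_v$.

*Proof* The first claim follows from $c_{uv}\le c_{iu}+c_{iv}\le2c_{iv}$. The second then follows by Markov's inequality.

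For the third, let $u$ be the center nearest to $v$, so $C_u,C_v<\gamma_v/10$. The balls of radius $2C_u$ around $u$ and $2C_v$ around $v$ are disjoint, and each has $y$-mass at least $1/2$. Both lie within distance $1.2\gamma_v$ of $v$. □

### 3.2 Leaders and bundles

Call a center $v$ *expensive* if $n_v\gamma_v>7Z$, and *cheap* otherwise. Order the expensive centers by nonincreasing $n_v$. An expensive center $v$ is a *leader* if $F_v$ is disjoint from the supports of all earlier expensive centers. The *bundle* $G_v$ is $F_v$ for a leader, and $F_v\cap V_v$ for any other center.

Repeatedly match the two closest unmatched centers, until at most one remains. A *choice* $\sigma$ gives every center a value $\sigma(v)\in G_v\cup\{\emptyset\}$, such that no leader receives $\emptyset$ and no matched pair receives $\emptyset$ twice. Let $S(\sigma)$ be the set of chosen facilities. With $w_\emptyset=0$, let $w(\sigma)=\sum_vw_{\sigma(v)}$, which is at least $w(S(\sigma))$.

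**Lemma 4** *For every choice $\sigma$ and center $v$, we have $c(v,S(\sigma))\le3.2\gamma_v$.*

*Proof* A sole center is a leader, so assume there are at least two. Let $u$ be the center nearest to $v$, and consider the first matched pair containing $u$ or $v$. Both were unmatched when this pair was formed, so its length is at most $\gamma_v$. Some member $v'$ of the pair chooses a facility. We have $c_{vv'}\le2\gamma_v$ and $R_{v'}\le1.2\gamma_{v'}\le1.2\gamma_v$. □

**A linear estimate of the cost:** For $i\in F_v$, define

$$\ell_v(i)=\sum_{k\in M_v}(c_{ik}+c_{iv}),\qquad \ell_v(\emptyset)=D_v+3.2\,n_v\gamma_v,$$

and let $\ell(\sigma)=\sum_v\ell_v(\sigma(v))$. The triangle inequality and Lemma 3 give

$$D_v\le\ell_v(i)\le D_v+2n_vc_{iv}\le\ell_v(\emptyset).\tag{1}$$

The cost of $M_v$ in $S(\sigma)$ is at most $\ell_v(\sigma(v))$. For $\sigma(v)=\emptyset$ this follows from Lemma 4. For $\sigma(v)\ne\emptyset$, we have the stronger bound

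$$\sum_{k\in M_v}c(k,S(\sigma))\le\ell_v(\sigma(v))-n_v\,c(v,S(\sigma)).\tag{2}$$

Define the *charge* of a client $k\in M_v$ as

$$\beta_k=\sum_{i\in V_v}x_{iv}(c_{ik}+c_{iv})+\sum_{i\notin V_v}x_{iv}(d_k+9c_{iv}).$$

Since $c_{ik}\le d_k+c_{iv}$, we have

$$\beta_k\le d_k+9C_v\le19C_k.\tag{3}$$

**Lemma 5** *There is a random choice $\sigma$ with $\mathrm E[w(\sigma)]\le B$ and $\mathrm E[\ell(\sigma)]\le\sum_k\beta_k$.*

*Proof* Let $t_i$ be the sum of $x_{ip}$ over the leaders $p$. At most one term is nonzero, so $t_i\le y_i$. A leader $p$ chooses $i$ with probability $x_{ip}$. Any other center $v$ chooses $i\in G_v$ with probability $\max\{0,x_{iv}-t_i\}$, and chooses $\emptyset$ with the remaining probability. The cells are disjoint, so facility $i$ is chosen at most $y_i$ times in expectation. Hence $\mathrm E[w(\sigma)]\le B$.

The total mass that leaders use outside their own cells is at most

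$$\sum_{p\text{ leader}}\frac{2n_pC_p}{n_p\gamma_p}\le\frac27.$$

So a center chooses $\emptyset$ with probability at most $1/5+2/7<1/2$. Within each matched pair we can therefore make these two events disjoint, which gives a valid random choice.

To bound $\mathrm E[\ell(\sigma)]$, first ignore the subtraction of $t_i$. The mass of $v$ inside $V_v$ contributes exactly the first sums in the charges of $M_v$. A unit of its mass at $i\notin V_v$ contributes at most $D_v+2n_vc_{iv}$ if $v$ is a leader. Otherwise it contributes $\ell_v(\emptyset)\le D_v+6.4\,n_vc_{iv}$.

Now suppose that a leader $p$ displaces mass of a non-leader $v$ at $i\in G_v$. By (1), this adds at most $3.2\,n_v\gamma_vx_{ip}$. We claim that $n_v\gamma_v\le2n_pc_{ip}$.

- If $v$ is cheap, then $n_v\gamma_v<n_p\gamma_p\le2n_pc_{ip}$.
- If $v$ is expensive, then it comes after $p$, because their supports meet and $p$ is a leader. So $n_v\le n_p$, while $\gamma_v\le2c_{ip}$ by Lemma 3.

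Charge the increase to the pair $(i,p)$, where $i\notin V_p$. Each such pair is charged at most once, so its total is at most $x_{ip}(D_p+8.4\,n_pc_{ip})$. All contributions from outside the cells are thus covered by the second sums in the charges. □

### 3.3 Rounding

**Lemma 6** *In polynomial time we can find choices $\sigma^-,\sigma^+$ and a center $u$ such that $w(\sigma^-)\le B$, $\ell(\sigma^+)\le\sum_k\beta_k$, and $\sigma^-(v)=\sigma^+(v)$ for every $v\ne u$ with $\sigma^+(v)\ne\emptyset$.*

*Proof* Let $Q$ be the convex hull of the incidence vectors of choices. It is a product of polytopes, one for each matched pair or unmatched center, and each factor has polynomially many vertices. Find a vertex of $Q\cap\{w\le B\}$ minimizing $\ell$. By Lemma 5, its value is at most $\sum_k\beta_k$.

If this point is a vertex of $Q$, use it for both choices. Otherwise it lies on an edge of $Q$. Some endpoint $\sigma^-$ of that edge has weight at most $B$, and some endpoint $\sigma^+$ has value at most $\sum_k\beta_k$.

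The endpoints differ in only one factor. If $\sigma^-$ and $\sigma^+$ differ in at most one center, we are done. Otherwise they take values $(a,b)$ and $(a',b')$ on a matched pair, with $a\ne a'$ and $b\ne b'$. The values $(a,b')$ and $(a',b)$ have the same midpoint, so by adjacency one of them is invalid. That one must be $(\emptyset,\emptyset)$. Hence $\sigma^+$ gives $\emptyset$ to one member of the pair, and we take $u$ to be the other. □

---

**Algorithm 1** ROUND$(x,y)$

1. Assign each client to its nearest unit of $y$-mass, and filter the clients.
2. Compute the leaders, bundles and matching.
3. Find $\sigma^-$ as in Lemma 6.
4. **return** $S=S(\sigma^-)$.

---

**Theorem 2** *Algorithm 1 returns a feasible solution $S$. Either $\mathrm{cost}(S)\le42Z$, or there is a set $T$ of at most two centers such that*

$$\mathrm{cost}(S)\le\sum_{k\in\mathcal C}\beta_k+\sum_{v\in T}n_vR_v.$$

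*Proof* Feasibility follows from $w(\sigma^-)\le B$. For $v\ne u$, Lemma 6 and (1) give $\ell_v(\sigma^-(v))\le\ell_v(\sigma^+(v))$. The cluster $M_u$ pays at most $D_u+n_uc(u,S)$, and $D_u\le\ell_u(\sigma^+(u))$. Therefore

$$\mathrm{cost}(S)\le\ell(\sigma^+)+n_uc(u,S),\tag{4}$$

where $\ell(\sigma^+)\le\sum_k\beta_k\le19Z$. There are three cases.

- Case $u$ is cheap. Lemma 4 gives $n_uc(u,S)\le22.4Z$, so $\mathrm{cost}(S)\le42Z$.
- Case $u$ is a leader. Then $c(u,S)\le R_u$, and we take $T=\{u\}$.
- Case $u$ is expensive but not a leader. Then $F_u$ meets $F_p$ for an earlier expensive center $p$, so $n_p\ge n_u$ and $c_{up}\le R_u+R_p$. Since $\ell_p(\emptyset)>22.4Z\ge\ell(\sigma^+)$, we have $\sigma^+(p)\ne\emptyset$, and hence $\sigma^-(p)\ne\emptyset$. By (2), we may subtract $n_pc(p,S)$ from the right side of (4). Finally,
$$n_uc(u,S)-n_pc(p,S)\le n_uc_{up}\le n_uR_u+n_pR_p,$$
so we take $T=\{u,p\}$. □

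### 3.4 Sharpening Kumar's bound on sparse instances

It remains to bound $n_vR_v$, refining [8] and Lemma 4 of [1]. Fix a center $v$ and put $R=R_v$. For $k\in M_v$, let $s_k=C_k+C_v\le2C_k$.

**Lemma 7** *For every $k\in M_v$, we have $s_k\ge\min\{d_k,R-d_k\}$. If $d_k\le R/5$, then $d_k\le s_k$ and $\beta_k\le s_k+8(s_k-d_k)$.*

*Proof* For $0\le\rho\le R$, let $A=\{i:c_{iv}<\rho\}$. On $A$ we have $x_{ik}\le y_i=x_{iv}$, so all the mass that $k$ uses there is shared with $v$. Put

$$m=\sum_{i\in A}x_{ik},\qquad P=\sum_{i\in A}x_{ik}(c_{ik}+c_{iv}),\qquad Y=C_v-\sum_{i\in A}x_{ik}c_{iv}.$$

Then $P\ge md_k$ and $Y\ge0$. Outside $A$ we have $c_{ik}\ge\rho-d_k$, so

$$s_k\ge P+Y+(1-m)(\rho-d_k).\tag{5}$$

Taking $\rho=R$ proves the first claim.

Now let $d_k\le R/5$, and take $\rho=2R/5$. By Lemma 3, $\rho<\gamma_v/2$ and thus $A\subseteq V_v$. Put $P'=P+(1-m)d_k$, so that $P'\ge d_k$. Since $\rho-d_k\ge d_k$, inequality (5) gives $s_k\ge P'+Y\ge d_k$.

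In the definition of $\beta_k$, the shared mass on $A$ contributes $P$. The remaining $1-m$ units of the assignment of $v$ contribute at most $(1-m)d_k+9Y$. Hence

$$\beta_k\le P'+9Y\le9s_k-8P'\le9s_k-8d_k.\qquad\square$$

**Lemma 8** *Let $\delta\le1/20$, and let $(x,y)$ be feasible for the sparse LP. Every center $v$ satisfies*

$$\sum_{k\in M_v}\beta_k+n_vR_v\le(2+2/\delta)Z_v+\epsilon\,\mathrm{OPT},\tag{6}$$

$$n_vR_v\le\max\{(2+1/\delta)Z_v+\epsilon\,\mathrm{OPT},\ \ 2Z_v/\delta\}.\tag{7}$$

*Proof* Call $k\in M_v$ *near* if $d_k\le\delta R$, and *far* otherwise. Since $v$ uses an admissible facility at distance $R$,

$$\sum_{k\text{ near}}(R-d_k)\le\varphi_v(R)\le\epsilon\,\mathrm{OPT}.\tag{8}$$

For a near client, Lemma 7 gives $d_k\le2C_k$ and $\beta_k+d_k\le9s_k\le18C_k$. For a far client, we claim that

$$R\le s_k/\delta\qquad\text{and}\qquad\beta_k+R\le(2+2/\delta)C_k.\tag{9}$$

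- If $d_k\le R/5$, then $R<d_k/\delta\le s_k/\delta$. Also, $\beta_k+R\le s_k+8(s_k-d_k)+d_k/\delta\le(1+1/\delta)s_k$.
- If $d_k>R/5$, then Lemma 7 gives either $R<5s_k$ or $R\le d_k+s_k$. In both cases $R\le12C_k\le s_k/\delta$. By (3), $\beta_k+R\le31C_k$.

This proves (9). Summing the bounds for near and far clients and using (8) yields (6).

For (7), suppose there are $a$ near and $b$ far clients. If $b\le a$, then

$$\sum_{k\text{ far}}s_k\le\sum_{k\text{ far}}C_k+aC_v\le Z_v.$$

So (8) and (9) give $n_vR\le\epsilon\,\mathrm{OPT}+2Z_v+Z_v/\delta$.

If $b>a$, let $\mu\ge C_v$ be the average of $C_k$ over the far clients. Averaging (9) gives $\delta R\le\mu+C_v$. Since $(b-a)(\mu-C_v)\ge0$,

$$\delta n_vR\le(a+b)(\mu+C_v)\le2aC_v+2b\mu\le2Z_v.\qquad\square$$

**Theorem 3** *Let $\delta\le1/20$. Given a solution of the sparse LP of cost $Z$, Algorithm 1 returns a feasible solution $S$ satisfying both*

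$$\mathrm{cost}(S)\le(2+2/\delta)Z+2\epsilon\,\mathrm{OPT},$$

$$\mathrm{cost}(S)\le\max\{(19+2/\delta)Z+\epsilon\,\mathrm{OPT},\ \ (21+1/\delta)Z+2\epsilon\,\mathrm{OPT}\}.$$

*Proof* Both bounds are at least $42Z$, so we may assume that Theorem 2 supplies a set $T$. For the first bound, apply (6) to the clusters of $T$ and (3) to all other clients.

For the second, use $\sum_k\beta_k\le19Z$ and (7). If the first term of (7) is the larger one for every center of $T$, the cost is at most $(21+1/\delta)Z+2\epsilon\,\mathrm{OPT}$. Otherwise $\epsilon\,\mathrm{OPT}$ is paid at most once. As $2+1/\delta\le2/\delta$, the cost is then at most $(19+2/\delta)Z+\epsilon\,\mathrm{OPT}$. □

**Corollary 2** *The integrality gap satisfies the following.*

1. *For every $0<\delta<1$, $\Gamma(\delta,\epsilon)$ is finite if and only if $\epsilon<1/2$. In that case it is at most $\max\{42,\,2+2/\delta\}/(1-2\epsilon)$.*
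2. *For every $\delta\le1/20$,* $\ 1+2/\delta\le\lim_{\epsilon\to0}\Gamma(\delta,\epsilon)\le2+2/\delta$.
3. *For every $\epsilon<1/2$,* $\ \lim_{\delta\to0}\delta\,\Gamma(\delta,\epsilon)=\max\{\frac2{1-\epsilon},\frac1{1-2\epsilon}\}$.

*Proof* The lower bounds are Lemmas 1 and 2. For the upper bounds, substitute $\mathrm{OPT}\le\mathrm{cost}(S)$ in Theorem 3 and rearrange. For $\delta>1/20$, use $\Gamma(\delta,\epsilon)\le\Gamma(1/20,\epsilon)$. □

## 4 Facility-centric sparsification

For a facility $i$, let $\psi_i(r)=\frac{2r}3\,|\{k\in\mathcal C:c_{ik}<r/3\}|$. Following Li and Svensson [9], call an instance *$\epsilon$-facility-sparse* if it has an optimal solution $S^*$ with $\psi_i(r_i)\le\epsilon\,\mathrm{OPT}$ for every facility $i$, where $r_i=c(i,S^*)$.

Their reduction applies unchanged to KM, and we recall the argument. While some remaining facility $i$ violates the condition, delete all facilities at distance less than $r_i$ from it. This preserves $S^*$. If $i$ is processed before $i'$, then $r_i\le c_{ii'}$ and $r_{i'}\le2c_{ii'}$, so the client balls counted by $\psi_i(r_i)$ and $\psi_{i'}(r_{i'})$ are disjoint. Each ball pays more than $\epsilon\,\mathrm{OPT}$ in $S^*$, so there are fewer than $1/\epsilon$ steps. Each step is described by two facilities. Enumeration therefore produces $|\mathcal F|^{O(1/\epsilon)}$ instances, one of which is facility-sparse and has the original optimum.

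Let $\rho_i$ be the largest $r$ with $\psi_i(r)\le\epsilon\,\mathrm{OPT}$. It exists because $\psi_i$ is nondecreasing, left-continuous and unbounded. In a facility-sparse instance $r_i\le\rho_i$, so $S^*$ satisfies the radius constraints

$$x_{ij}=0\quad\text{whenever}\quad c_{ij}>\min_{h\in\mathcal F}(c_{hj}+\rho_h).\tag{10}$$

**Theorem 4** *For every $\epsilon>0$, the natural LP has unbounded integrality gap on $\epsilon$-facility-sparse instances. With the constraints (10), the gap on these instances is at least 5, and for $\epsilon<1/3$ it is at most $53/(1-3\epsilon)$.*

*Proof* Consider the instance in Lemma 1, for any fixed $U\ge2$. The hub and the backups have $\psi_i(r_i)=0$, and the satellites have $\psi_i(r_i)=2(U+1)/3$. So the instance is facility-sparse for large $N$. The ratio $U+1$ can be arbitrarily large, which proves the first claim.

Now take $U=4$. No client is at distance less than 1 from the hub, so $\rho_o\ge3$. All other facilities are at distance at least 4 from every core client. Thus (10) allows the core clients to travel distance 4, and the gap is at least 5.

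For the upper bound, fix a center $v$ and let $h$ be its nearest facility. Then $c_{hv}\le C_v$, and (10) gives $R_v\le C_v+\rho_h$. Summing $\rho_h$ over the clients $k\in M_v$ with $c_{hk}<\rho_h/3$ gives at most $\frac32\epsilon\,\mathrm{OPT}$. Every other $k\in M_v$ has $\rho_h\le3c_{hk}\le33C_k$. Hence

$$n_vR_v\le34Z_v+\tfrac32\epsilon\,\mathrm{OPT}.$$

Theorem 2 and (3) now give $\mathrm{OPT}\le\mathrm{cost}(S)\le53Z+3\epsilon\,\mathrm{OPT}$. □

## 5 Discussion

In the bound $(4+12/\delta)/(1-3\epsilon)$ of [1], both 12 and 3 can be replaced by 2 when $\delta\le1/20$, and neither can be lowered further over that range. The asymptotically worst example changes at $\epsilon=1/3$, where the two terms in Corollary 2(3) cross.

Our examples contain a facility that serves a constant fraction of the LP cost. The preprocessing and per-facility cost constraints of [7] address this situation, and our lower bounds do not apply to that stronger relaxation. They show that some such addition is needed for a gap independent of $\delta$, and that inequalities for the knapsack polytope cannot replace it.

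We have not determined $\Gamma$ exactly. As $\epsilon\to0$, one additive unit remains between our bounds for $\delta\le1/20$. For $\delta$ near 1, including the value used in [1], their upper bound is still better than ours. It remains open whether $\lim_{\epsilon\to0}\Gamma(\delta,\epsilon)=1+2/\delta$ for every $\delta$, which would make Corollary 1 tight.
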